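\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{{\cal L}}
\newcommand{\cO}{{\cal O}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Separating accelerated gradient and bundle methods:\\ tight complexity bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves tight lower complexity bounds for bundle methods with unlimited memory. The first bound concerns all deterministic first-order methods for $L$-smooth convex minimization. Let $\kappa=LD^2/\eps$, where $D$ bounds the initial distance to a minimizer and $\eps$ is the accuracy. We show that a method must make either $\Omega(\kappa\delta/\eps)$ queries in total, or $\Omega(\sqrt\kappa)$ queries at points where the cutting-plane model predicts an improvement smaller than $\delta$. This trade-off is attained for every $\delta\le\eps/2$. It implies that Kelley's method and the level method are no faster than gradient descent in the worst case. We then determine, up to a logarithm, the complexity of the classical and the modern proximal bundle methods with constant stepsize on every H\"older smooth class. In particular, Kiwiel's $\cO(\eps^{-3})$ bound for the classical method cannot be improved by any way of keeping or aggregating cuts.
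\end{abstract}

\section{Introduction}\label{sec:intro}

Bundle methods \cite{kelley,lemarechal,lnn,wolfe} solve the convex optimization problem
\begin{equation}\label{eq:prob}
f_*:=\min_{x\in\R^n} f(x)
\end{equation}
by storing past linearizations of $f$, called cuts, and using their maximum to choose the next point. Liang \cite{liang25} recently placed the modern proximal bundle (MPB) method next to a restarted accelerated composite gradient (restart ACG) method. Both are inexact proximal point methods with a multi-step inner loop, and \cite{liang25} suggests that this is why they outperform their single-step counterparts. The analogy raises a quantitative question. Can a cutting-plane model that remembers every gradient do the work of acceleration? More generally, are the known rates of bundle methods their true rates?

The second question arises because the standard analyses use only the latest cut and one aggregate cut, even if all cuts are stored. For the classical proximal bundle method with a fixed stepsize, Kiwiel \cite{kiwiel} obtains $\cO(\eps^{-3})$ iterations on Lipschitz functions, which is worse than the optimal $\cO(\eps^{-2})$. Papers \cite{diaz,du} improve the exponent under growth conditions, smoothness, or tuned stepsizes, and \cite{liao} improves the upper bounds under H\"older smoothness. MPB \cite{lm21,lm24} reaches $\cO(\eps^{-2})$ by changing the serious-step test. Accelerated rates are available for modified bundle methods \cite{lan,lin,zheng}. As for lower bounds, Kelley's method can be exponentially slow on nonsmooth functions if ties are broken adversarially \cite{nesterov18}, and \cite{zhang} shows that the $\cO(1/\eps)$ bound for a single nonsmooth proximal subproblem is tight. We know of no earlier lower bound that matches Kiwiel's, or that rules out acceleration of the full-memory level and proximal bundle methods on smooth functions.

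Our first contribution is a lower bound for all deterministic first-order methods. Call a query \emph{$\delta$-optimistic} if the cutting-plane model there lies at least $\delta$ below the best value found so far, and \emph{cautious} otherwise. Theorem~\ref{thm:opt} shows that every method needs either $\Omega(\sqrt\kappa)$ cautious queries or $\Omega(\kappa\delta/\eps)$ queries in total, and that this is tight. So acceleration forces a method to spend a constant fraction of its queries where the model promises only $\cO(\eps/\sqrt\kappa)$. Kelley's method and the level method never do so.

Proximal bundle methods with a small stepsize can be cautious, and they need a separate argument. Our second contribution, Theorem~\ref{thm:pb}, gives their complexity as a function of the stepsize. For a fixed stepsize and a $\nu$-H\"older gradient, the dependence on $\eps$ is as follows, up to a logarithm.
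\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\nu=0$ & $0\le\nu\le1$ & $\nu=1$\\
\midrule
classical proximal bundle method & $\eps^{-3}$ & $\eps^{-(3-\nu)/(1+\nu)}$ & $\eps^{-1}$\\
MPB & $\eps^{-2}$ & $\eps^{-2/(1+\nu)}$ & $\eps^{-1}$\\
optimal methods \cite{ny,nesterov15} & $\eps^{-2}$ & $\eps^{-2/(1+3\nu)}$ & $\eps^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}
The lower bounds in the first two rows are our contribution, and they lose no logarithm. The $\eps^{-3}$ bound also holds with arbitrary aggregation of cuts and arbitrary bounded stepsizes.

We use the resisting oracles of Nemirovski and Yudin \cite{ny} and, like Guzm\'an and Nemirovski \cite{gn}, we smooth a maximum of affine functions. In their constructions each new piece is lower than the previous one, which limits the number of pieces to $\cO(\sqrt\kappa)$. Here, pushing one piece down raises the next, so an optimistic query can be answered without lowering anything. A related coupling is used in \cite{harvey} for the last iterate of the subgradient method.

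\subsection{Basic definitions and notation}

The cut of $f$ at $x$ is $\ell_f(\cdot;x):=f(x)+\inner{f'(x)}{\cdot-x}$, where $f'(x)\in\partial f(x)$ is the subgradient returned by the oracle. A point $x$ is an $\eps$-solution if $f(x)-f_*\le\eps$. Throughout, $f$ has a minimizer $x_*$ within distance $D$ of the initial point $x_0$.

The \emph{$L$-envelope} (Moreau envelope) of a convex function $\varphi:\R^n\to\R$ is
\[
F(x):=\min_{p}\left\{\varphi(p)+\tfrac L2\|x-p\|^2\right\}.
\]
It is convex and $L$-smooth, and it has the same minimizers and minimum value as $\varphi$. The minimizing $p$, called the proximal point of $x$, is characterized by $L(x-p)\in\partial\varphi(p)$, and $\nabla F(x)=L(x-p)$. Hence, if $a\le\varphi$ is affine with gradient $g$, and $a(p)=\varphi(p)$ at $p=x-g/L$, then $p$ is the proximal point of $x$ and
\begin{equation}\label{eq:env}
\nabla F(x)=g,\qquad F(x)=a(p)+\frac{\|g\|^2}{2L},\qquad \ell_F(\cdot;x)=a(\cdot)-\frac{\|g\|^2}{2L}.
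\end{equation}

\section{Optimistic first-order methods}\label{sec:opt}

This section constructs a resisting oracle, describes an algorithm that matches it, and then derives the resulting complexity. Throughout the section, $f$ is convex and $L$-smooth, $x_0=0$, and $\kappa:=LD^2/\eps\ge1$.

A deterministic method chooses each query $x_k$ as a function of the earlier replies $(f(x_i),\nabla f(x_i))$. It may know $L$, $D$, $\eps$ and $f_*$, and its output counts as a query. Let $\Gamma_k:=\max_{i<k}\ell_f(\cdot;x_i)$. Given $\delta>0$, a query $x_k$ with $k\ge1$ is $\delta$-optimistic if
\begin{equation}\label{def:opt}
\Gamma_k(x_k)\le\min_{i<k}f(x_i)-\delta.
\end{equation}
All other queries, including $x_0$, are cautious. The method itself need not compute $\Gamma_k$.

\subsection{The resisting oracle}\label{subsec:oracle}

Fix $\delta>0$ and set
\[
K=\frac{\sqrt\kappa}{17},\qquad N=\frac{\kappa\delta}{720\eps},\qquad \eta=\frac{\delta}{10},\qquad M=\sqrt{L\eta},\qquad \gamma=\min\left\{M,\sqrt{\frac{L\eps}{2K}}\right\}.
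\]
Fix also a deterministic method in dimension $n\ge2N$. Call an index $k$ \emph{early} if $k+1\le N$ and at most $K$ of $x_0,\dots,x_k$ are cautious. Starting from $b_0=0$, the oracle treats each early query $x_k$ as follows.
\begin{itemize}
\item[1.] Choose a unit vector $e_k$ orthogonal to $x_0,\dots,x_k$ and $e_0,\dots,e_{k-1}$. Say that $k$ has type II if both $x_{k-1}$ and $x_k$ are $\delta$-optimistic, and type I otherwise. Define
\[
c_k(x)=\begin{cases}
b_k+\gamma\inner{e_k}{x} & \text{for type I},\\
b_k-\eta+M\inner{e_k-\frac12e_{k-1}}{x} & \text{for type II}.
\end{cases}
\]
\item[2.] Let $p_k$ be the proximal point of $x_k$ for $\max\{a_0,\dots,a_{k-1},c_k\}$, and let $g_k=L(x_k-p_k)$. Let $a_k$ be a convex combination of the pieces active at $p_k$ whose gradient is $g_k$.
\item[3.] Return the value $a_k(p_k)+\|g_k\|^2/(2L)$ and the gradient $g_k$. Set $b_{k+1}=\min\{b_k,a_k(p_k)\}$.
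\end{itemize}
Condition \eqref{def:opt} is evaluated on these replies, whose cuts are $a_i-\|g_i\|^2/(2L)$. Each $a_k$ is a convex combination of $c_0,\dots,c_k$. Therefore
\begin{equation}\label{eq:basic}
\frac{\|g_k\|^2}{L}\le\frac{5\eta}{4},\qquad \inner{e_k}{p_k}\ge-\frac ML,\qquad \inner{e_k}{p_i}=0\quad(i<k).
\end{equation}
Since $a_0(p_0)=-\gamma^2/L<0$, we also have $b_k=\min_{i<k}a_i(p_i)$ for $k\ge1$.

The next lemma shows that indices of type II do not lower $b_k$.

\begin{lemma}\label{lem:oracle}
For every early $k$, we have:
\begin{itemize}
\item[(a)] $c_k(p_i)\le b_k$ for all $i<k$;
\item[(b)] $a_k=c_k$ if $x_k$ is $\delta$-optimistic;
\item[(c)] $b_{k+1}\ge b_k-\gamma^2/L$ if $k$ has type I, and $b_{k+1}=b_k$ if $k$ has type II.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, $c_k(p_i)=b_k$ for type I and $c_k(p_i)\le b_k-\eta+\eta/2$ for type II. This proves (a). For type I we have $\inner{e_k}{g_k}\le\gamma$, so $a_k(p_k)\ge c_k(p_k)\ge b_k-\gamma^2/L$. This is the first part of (c).

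We prove the remaining claims by induction on $k$. Let $x_k$ be $\delta$-optimistic. The best value returned so far is at most $b_k+5\eta/8$, and each $a_i$ exceeds its cut by at most $5\eta/8$. Hence \eqref{def:opt} gives
\begin{equation}\label{eq:deep}
a_i(x_k)\le b_k+\tfrac54\eta-\delta\le b_k-8\eta\qquad(i<k).
\end{equation}
Let $p=x_k-\nabla c_k/L$. By \eqref{eq:deep} and the Cauchy--Schwarz inequality, $a_i(p)\le b_k-8\eta+5\eta/4<b_k-\eta$ for $i<k$. So if $c_k(p)\ge b_k-\eta$, then $c_k$ is the only piece active at $p$, and therefore $p_k=p$ and $a_k=c_k$. For type I, indeed $c_k(p)=b_k-\gamma^2/L\ge b_k-\eta$.

For type II, let $r<k$ be the last index of type I. Then $x_r,\dots,x_k$ are all $\delta$-optimistic, so $a_i=c_i$ for $r\le i<k$. Write $\xi_i=\inner{e_i}{x_k}$. Using \eqref{eq:deep} and $b_i\ge b_k$, we get
\[
\gamma\xi_r\le-8\eta,\qquad M\xi_i\le-7\eta+\tfrac12M\xi_{i-1}\quad(r<i<k).
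\]
Since $\gamma\le M$, it follows that $M\xi_i\le-7\eta$ for $r\le i<k$. Thus
\[
c_k(p)=b_k-\eta-\tfrac12M\xi_{k-1}-\tfrac54\eta\ge b_k+\tfrac54\eta,
\]
which proves (b) and the second part of (c).
\end{proof}

\begin{proposition}\label{prop:oracle}
Let $f$ be the $L$-envelope of $\varphi:=\max\{-3\eps,\ \max_{k\text{ early}}a_k\}$. Then $f$ agrees with all the replies, $f(x_k)\ge-\eps$ for every early $k$, and $f_*=-3\eps$ is attained at a point of norm at most $D$.
\end{proposition}

\begin{proof}
An index of type I belongs to a cautious query or follows one, so there are at most $2K$ of them. Lemma~\ref{lem:oracle}(c) then gives $a_k(p_k)\ge b_{k+1}\ge-2K\gamma^2/L\ge-\eps$.

Next, $a_k(p_i)\le a_i(p_i)$ for all early $i$ and $k$. For $k\le i$ this holds by step 2. For $k>i$ it follows by induction on $k$, because $a_k$ is a convex combination of $a_0,\dots,a_{k-1},c_k$, and $c_k(p_i)\le b_k\le a_i(p_i)$. Hence $\varphi(p_i)=a_i(p_i)$. By \eqref{eq:env}, $f$ agrees with the replies and $f(x_i)\ge-\eps$.

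It remains to find a minimizer. Set $h_k=u_k=3\eps/\gamma$ for type I. Set $h_k=3\eps/M$ and $u_k=h_k+u_{k-1}/2$ for type II. Let $x_*=-\sum_ku_ke_k$. Since $b_k\le0$, we have $c_k(x_*)\le-3\eps$ for every $k$, so $\varphi(x_*)=-3\eps=\min\varphi$. Moreover, $\|u\|\le\|h\|+\|u\|/2$ and $\gamma^{-2}\le2K/(L\eps)+M^{-2}$. Therefore
\[
\|x_*\|^2\le4\|h\|^2\le36\eps^2\left(\frac{4K^2}{L\eps}+\frac{N}{M^2}\right)=\left(\frac{144}{289}+\frac12\right)D^2\le D^2.\qedhere
\]
\end{proof}

\subsection{The algorithm}

The matching method is a restarted level method whose queries are pulled toward a center $y$ by a factor $\tau$. It combines the descent test for level methods \cite{bkl} with the averaging of Lan's accelerated level method \cite{lan}. Below, $\Gamma$ is the maximum of all cuts obtained so far.

\begin{algorithm}[H]
\caption{Damped level method}\label{alg:level}
\begin{algorithmic}
\REQUIRE $L$, $D$, $\eps$ and $\delta\in(0,\eps/2]$; query $x_0$
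\FOR{$s=\lfloor\log_2\kappa\rfloor,\dots,1,0$}
\STATE {\bf 1.} Let $y$ be the best point queried so far, let $z=x_0$, and set
\[
E=2^s\eps,\qquad \kappa_s=\frac{LD^2}{E},\qquad \tau=\max\left\{\frac{2\delta}{E},\frac1{\sqrt{\kappa_s}}\right\},\qquad J=\left\lceil1+\frac4\tau+\tau\kappa_s\right\rceil.
\]
\STATE {\bf 2.} Repeat $J$ times: replace $z$ by its projection onto $\{\Gamma\le f(y)-E\}$, or end the stage if this set is empty; query $x=(1-\tau)y+\tau z$; if $f(x)\le f(y)-\tau E/2$, set $y=x$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis}

\begin{proposition}\label{prop:level}
Algorithm~\ref{alg:level} finds an $\eps$-solution within $1+24\sqrt\kappa+3\kappa\delta/\eps$ queries, and all its queries except $x_0$ are $\delta$-optimistic.
\end{proposition}

\begin{proof}
Note that $\tau\le1$. By convexity, each query satisfies
\begin{equation}\label{eq:pred}
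\Gamma(x)\le(1-\tau)f(y)+\tau(f(y)-E)=f(y)-\tau E.
\end{equation}
By the update of $y$, every earlier value is at least $f(y)-\tau E/2$. Since $\tau E/2\ge\delta$, the query is $\delta$-optimistic.

We claim that a stage that starts with $f(y)-f_*\le2E$ ends with $f(y)-f_*\le E$. This gives an $\eps$-solution, because $f(x_0)-f_*\le LD^2/2\le E$ in the first stage. Suppose that the claim fails. Then every level set of the stage contains $x_*$. So all $J$ queries are made, and the projections satisfy $\sum_i\|z_{i+1}-z_i\|^2\le D^2$. Also, $y$ moves fewer than $2/\tau$ times.

Consider consecutive queries $i$ and $i+1$ of the stage, neither of which moves $y$. Smoothness and \eqref{eq:pred} bound the value at the second by $f(y)-\tau E+L\tau^2\|z_{i+1}-z_i\|^2/2$. This value exceeds $f(y)-\tau E/2$, so $\|z_{i+1}-z_i\|^2>E/(L\tau)$. Hence there are at most $\tau\kappa_s$ such pairs, and $J-1<4/\tau+\tau\kappa_s$, a contradiction.

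Finally, $J\le7\sqrt{\kappa_s}+2\delta\kappa_s/E$, and summing over $s$ gives the bound.
\end{proof}

Together, the two propositions give our first main result.

\begin{theorem}\label{thm:opt}
Let $\delta>0$ and $n\ge\kappa\delta/(360\eps)$. For every deterministic method, there is an $L$-smooth convex function on $\R^n$, with a minimizer within distance $D$ of $x_0$, such that a query $x_k$ can be an $\eps$-solution only if
\[
k+1>\frac{\kappa\delta}{720\eps}\qquad\text{or}\qquad\text{more than }\frac{\sqrt\kappa}{17}\text{ of }x_0,\dots,x_k\text{ are cautious.}
\]
Moreover, for $\kappa\ge289$ and $\delta\le\eps/2$, the best dimension-independent complexity among deterministic methods whose queries after $x_0$ are all $\delta$-optimistic is $\Theta(\sqrt\kappa+\kappa\delta/\eps)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:oracle}, no early query is an $\eps$-solution, which is the first claim. For $\kappa\ge289$, it shows that a method with one cautious query needs $\Omega(\kappa\delta/\eps)$ queries. Applied with $720\eps/\sqrt\kappa$ in place of $\delta$, it shows that every method needs $\Omega(\sqrt\kappa)$ queries. Proposition~\ref{prop:level} gives the upper bound.
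\end{proof}

\begin{corollary}\label{cor:methods}
For $\kappa\ge289$, each of the following deterministic methods, run with the full model $\Gamma_k$, needs $\Omega(LD^2/\eps)$ queries to find an $\eps$-solution in the worst case:
\begin{itemize}
\item[(a)] Kelley's method on the ball of radius $D$, with any tie-breaking rule;
\item[(b)] the level method \cite{lnn} on that ball, with any fixed level parameter;
\item[(c)] the Polyak minorant method \cite{db}, which projects onto $\{\Gamma_k\le f_*\}$;
\item[(d)] any method that keeps a center $w_k$ with $f(w_k)\le f(x_0)$ and stops once the predicted decrease $f(w_k)-\Gamma_k(x_k)$ is below $\eps$.
\end{itemize}
\end{corollary}

\begin{proof}
In (a)--(c), $\Gamma_k(x_k)\le(1-\rho)\min_{i<k}f(x_i)+\rho f_*$ for a fixed $\rho\in(0,1]$. So the queries after $x_0$ are $\rho\eps$-optimistic, up to and including the first $\eps$-solution. For (d), run the oracle with $\delta=\eps/2$. If $x_1,\dots,x_{k-1}$ are early and $\delta$-optimistic, then at most two indices so far have type I. Hence $\min_{i<k}f(x_i)\ge-2\eta\ge f(w_k)-\delta$, and $x_k$ is $\delta$-optimistic unless the method stops.
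\end{proof}

Part (d) covers proximal and trust-region bundle methods with this stopping test, however their stepsizes or radii are updated.

\section{Proximal bundle methods}\label{sec:pb}

This section reviews the two proximal bundle methods, constructs hard instances for them, and determines their complexity.

\subsection{Review of the methods}

\begin{algorithm}[H]
\caption{Proximal bundle method}\label{alg:pb}
\begin{algorithmic}
\REQUIRE initial point $x_0$ and stepsize $\lam>0$; set $w=x_0$ and $s=0$
\FOR{$j=1,2,\dots$}
\STATE {\bf 1.} Set $\Gamma_j=\max_{s\le i<j}\ell_f(\cdot;x_i)$. Let $x_j$ be the minimizer and $m_j$ the minimum value of $\Gamma_j+\|\cdot-w\|^2/(2\lam)$.
\STATE {\bf 2.} If the test holds, set $w=x_j$ and replace $s$ by any integer in $[s,j]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

An iteration is \emph{serious} if the test holds and \emph{null} otherwise. A \emph{cycle} consists of the iterations after one serious step, up to and including the next. Keeping $s=0$ retains every cut, while $s=j$ resets the model as in \cite{liang25}. The classical method uses the \emph{descent test}
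\begin{equation}\label{test:D}
f(w)-f(x_j)\ge\beta\,[f(w)-\Gamma_j(x_j)]
\end{equation}
with a fixed $\beta\in(0,1)$. MPB uses the \emph{gap test}
\begin{equation}\label{test:G}
\psi(\tilde x_j)-m_j\le\eps/2,\qquad \psi:=f+\frac1{2\lam}\|\cdot-w\|^2,
\end{equation}
where $\tilde x_j$ minimizes $\psi$ over $w$ and the points of the current cycle. We write
\[
t_j:=f(x_j)-\Gamma_j(x_j)=\psi(x_j)-m_j
\]
for the model error. At a null step, $t_j>(1-\beta)[f(w)-\Gamma_j(x_j)]$ under \eqref{test:D}, and $t_j>\eps/2$ under \eqref{test:G}.

\subsection{Hard instances}

Our instances have the form $f(r,u)=q(r)+h(u)$, where $r\in\R$ and $\min h=0$. The first term is given by
\[
q(0)=0,\qquad q'(r)=G\min\left\{1,\frac{4\max\{r,0\}}{D}\right\},\qquad G:=\frac{10\eps}{D}.
\]
We write $x_j=(r_j,u_j)$ and start at $r_0=D/2$. For $r\ge D/4$, the function $q$ is affine with slope $G$ and $q(r)\ge5\eps/4$. So no $\eps$-solution is found before $r$ leaves this region, and leaving it takes a total stepsize larger than
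\[
\Lambda:=\frac{D}{4G}=\frac{D^2}{40\eps}.
\]
The term $h$ is designed so that each unit of stepsize costs many cuts.

We start with the descent test on Lipschitz functions, where we allow much more freedom than Algorithm~\ref{alg:pb}. At iteration $j$, a \emph{general descent bundle method} uses any stepsize $\lam_j\in(0,\lam]$ and any model $\Gamma_j$ that is a finite maximum of convex combinations of earlier cuts. It may move the center to $x_j$ only if \eqref{test:D} holds.

\begin{proposition}\label{prop:kiwiel}
Let $\eps\le MD/20$ and $\lam\le D^2/(80\eps)$. There is an $M$-Lipschitz convex function, with a minimizer within distance $D$ of $x_0$, on which no general descent bundle method finds an $\eps$-solution within
\[
N_0:=\frac{\beta M^2D^4}{192000\,\lam\eps^3}
\]
iterations, whichever subgradients the oracle returns.
\end{proposition}

\begin{proof}
Let $m=\lceil N_0\rceil$, $u_0=0\in\R^{m+1}$, and
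\[
h(u)=\max\Big\{0,\ \max_{0\le i\le m}\big(\tfrac M2u^{(i)}+o_i\big)\Big\},\qquad o_0>\dots>o_m>0.
\]
Take $o_0\le\lam G^2$ so small that $h$ has a minimizer of norm at most $D/2$. Since $G\le M/2$, the function $f=q+h$ is $M$-Lipschitz.

Consider iterations $j\le m$ before $r$ drops below $D/4$. We claim that $u_j\le0$ and that $u_j$ is supported on the coordinates below $j$. If this holds for $j$, then $0<h(u_j)\le o_0$, and the cut of $h$ at $u_j$ is a convex combination of the pieces $0,\dots,j$. The claim therefore follows by induction from the optimality condition for $x_j$, which reads
\[
u_j=u_c-\tfrac12\lam_jM\alpha,\qquad \Gamma_j(x_j)=q(r_j)-d+\inner{\alpha}{o},\qquad d:=-\tfrac12M\inner{\alpha}{u_j}.
\]
Here $x_c$ is the center and $\alpha$ is a probability vector supported below $j$.

At a serious step, \eqref{test:D} gives $\beta(d-o_0)\le\lam G^2+o_0$, so $d\le3\lam G^2/\beta$. Therefore
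\[
\|u_j\|_1-\|u_c\|_1=\tfrac12\lam_jM,\qquad
\|u_j\|^2-\|u_c\|^2\le2\inner{u_j}{u_j-u_c}=2\lam_jd\le6\lam_j\lam G^2/\beta.
\]
Suppose that $r$ first drops below $D/4$ at an iteration $j\le m$ with center $x_c$. Then the sum $S$ of the earlier serious stepsizes satisfies $S>\Lambda-\lam\ge\Lambda/2$. Since $u_c$ has at most $c$ nonzero coordinates,
\[
j>c\ge\frac{\|u_c\|_1^2}{\|u_c\|^2}\ge\frac{\beta SM^2}{24\lam G^2}\ge N_0.\qedhere
\]
\end{proof}

This matches the $\cO(M^2D^4/(\lam\eps^3))$ estimate of \cite{diaz,kiwiel}. The argument uses pieces that are almost tied, and smoothing would reveal all of them at once. For smoother classes we therefore couple the pieces as in Subsection~\ref{subsec:oracle}.

Fix $\nu\in[0,1]$ and $L_\nu>0$, and define
\begin{equation}\label{def:delta}
\delta:=\begin{cases}100(1-\beta)\lam\eps^2/D^2&\text{for the descent test},\\ \eps/2&\text{for the gap test},\end{cases}
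\qquad \cL(\delta):=L_\nu^{\frac2{1+\nu}}\delta^{-\frac{1-\nu}{1+\nu}}.
\end{equation}
In the first case $\delta=(1-\beta)\lam G^2$. With the convention $\beta=1$ for the gap test, set
\[
\sigma=\frac\delta5,\qquad B=\frac{4\delta}{\beta},\qquad \theta=\frac{\beta}{80},\qquad M^{1+\nu}=\frac{L_\nu(\theta\sigma)^\nu}{4},\qquad L=\frac{2M^2}{\theta\sigma},\qquad m=\left\lceil\frac{\Lambda M^2}{2B}\right\rceil.
\]
We will use repeatedly that $\theta B=\sigma/4$ and $\theta\le1/8$.

Choose vectors $g_{-1},\dots,g_m$ with $\|g_i\|=M$ and $\inner{g_i}{g_{i+1}}=-\theta M^2$, all other pairs being orthogonal. They exist because this Gram matrix is diagonally dominant. Let
\[
h=\text{the $L$-envelope of }\max\{0,\inner{g_0}{\cdot},\dots,\inner{g_m}{\cdot}\},\qquad u_0=-\sigma g_{-1}/M^2.
\]
Then $\min h=h(0)=0$. If $u=-M^{-2}\sum_iA_ig_i$, then
\[
\inner{g_i}{u}=-(TA)_i,\qquad\text{where }(TA)_i:=A_i-\theta(A_{i-1}+A_{i+1})
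\]
and missing entries are zero. The next lemma shows that each iteration reveals exactly one new piece, and that the coefficients of a center stay bounded.

\begin{lemma}\label{lem:chain}
Assume that $\lam M^2\ge B$, and run Algorithm~\ref{alg:pb} on $q+h$ with either test. Let $j\le m$ be such that $r_0,\dots,r_j\ge D/4$. Then $u_j=-M^{-2}\sum_{i=-1}^{j-1}A^j_ig_i$, and:
\begin{itemize}
\item[(a)] $A_i^j\ge\sigma$ for $-1\le i<j$, and if $j\ge1$, then $d_j:=\min_{s\le i<j}(TA^j)_i\ge\sigma$, where $s$ is the value used in $\Gamma_j$;
\item[(b)] $\inner{g_j}{u_j}=\theta A^j_{j-1}$ is the largest piece at $u_j$, and $\ell_h(\cdot;u_j)=\inner{g_j}{\cdot}-M^2/(2L)$;
\item[(c)] $d_j\ge4\sigma$ if iteration $j$ is null, and $\max_iA^j_i\le B$ if it is serious or $j=0$.
\end{itemize}
\end{lemma}

\begin{proof}
For (b), it suffices to show that piece $j$ exceeds every other piece at $u_j$ by at least $\theta\sigma=2M^2/L$. Indeed, it then remains the largest piece at $u_j-g_j/L$, and \eqref{eq:env} applies. For $j=0$, piece $0$ equals $\theta\sigma$ and the others vanish, so all claims hold.

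Let $j\ge1$ and assume the lemma for smaller indices. Let $x_c$ be the center and $I=\{s,\dots,j-1\}$, and note that $c\in I$. By (b), the subproblem separates in $r$ and $u$. Its solution has $r_j=r_c-\lam G$ and coefficients
\begin{equation}\label{eq:mass}
A:=A^j=A^c+\lam M^2\alpha,
\end{equation}
where $\alpha$ is a probability vector on $I$. Write $d=d_j$, and call $i$ \emph{active} if $\alpha_i>0$. Then $(TA)_i\ge d$ on $I$, with equality at active indices. At all other indices, $A_i=A^c_i\le B$. So a largest entry of $A$ that exceeds $B$ is active and satisfies $d\ge(1-2\theta)A_i$. Hence
\begin{equation}\label{eq:maxp}
\max_iA_i\le\max\{B,4d/3\}.
\end{equation}

(a) Suppose that $d<\sigma$. First let $j=c+1$ and $z=A-A^c\ge0$. For $s\le i<c$ we have $(TA^c)_i\ge d_c\ge\sigma$, because $s$ never decreases. So $(Tz)_i<0$ at every active $i<c$. If $c$ is active, then $(Tz)_c=d+\theta A^c_{c-1}<5\sigma/4$. Summing over the active indices gives
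\[
\tfrac34B\le(1-2\theta)\lam M^2\le\sum_{i\text{ active}}(Tz)_i<\tfrac54\sigma,
\]
which is impossible.

Now let $j>c+1$ and $z=A-A^{j-1}$. Iteration $j-1$ was null, so $d_{j-1}\ge4\sigma$, and $\sum_iz_i=0$ by \eqref{eq:mass}. For $i\ge c$, either $A_i=0$ or $i$ is active. Hence \eqref{eq:maxp} gives $A_i\le\sigma+2\theta B=3\sigma/2$ for such $i$. Since $A^{j-1}_{j-2}\ge d_{j-1}\ge4\sigma$, we obtain
\[
z_{j-2}<0,\qquad z_{j-2}+z_{j-1}<0.
\]
Thus $\max_{i\le j-2}z_i$ is positive and is attained at some $i<j-2$. This index is active, because $A_i>A^{j-1}_i\ge A^c_i$. Then
\[
0<(1-2\theta)z_i\le(Tz)_i\le d-d_{j-1}<0,
\]
again a contradiction. So $d\ge\sigma$. It follows that $A_i\ge(TA)_i\ge\sigma$ on $I$, while $A_i=A_i^c\ge\sigma$ for $-1\le i<s$.

(b) Let $U$ vanish outside $I$ and solve $(TU)_i=1$ on $I$. By the Neumann series, $1\le U_i\le4/3$ on $I$, and $U_s=U_{j-1}$ by symmetry. We claim that $y:=A-dU$ has all its entries in $[0,B]$. A negative minimum of $y$ would be attained in $I$ and would give $(Ty)_i<0$, although $Ty\ge0$ on $I$. A maximum above $B$ would be attained at an active index and would give $(Ty)_i>0$, although $(Ty)_i=0$ there. This proves the claim, and hence
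\begin{equation}\label{eq:ends}
A_s\le A_{j-1}+B,\qquad A_{j-1}\le\tfrac43d+B.
\end{equation}
At $u_j$, piece $j$ equals $\theta A_{j-1}\ge\theta\sigma$. The constant piece and the pieces $i>j$ vanish. The pieces in $I$ are negative, and those with $i<s-1$ are at most $-\sigma+2\theta B<0$. If $s\ge1$, then by \eqref{eq:ends}, piece $s-1$ is at most
\[
-\sigma+\theta B+\theta A_s\le\theta A_{j-1}-\sigma/2.
\]
So piece $j$ exceeds all the others by at least $\theta\sigma$.

(c) By (b), we have
\[
t_j=d+\theta A_{j-1},\qquad f(w)-\Gamma_j(x_j)=\lam G^2+d+\theta A^c_{c-1}.
\]
At a null step, $t_j>\delta=5\sigma$ under either test. Since $t_j\le7d/6+\sigma/4$ by \eqref{eq:ends}, we get $d\ge4\sigma$.

At a serious step under \eqref{test:D}, we have $d\le t_j\le(1-\beta)(\lam G^2+d+\sigma/4)$, so $d\le(\delta+\sigma/4)/\beta$. Under \eqref{test:G}, note that $h\ge0$, that $r_j$ minimizes $q+(\cdot-r_c)^2/(2\lam)$, and that
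\[
\frac1\lam\|u_j-u_c\|^2=\sum_i\alpha_i\inner{g_i}{u_c-u_j}\le\theta A^c_{c-1}+d\le\frac\sigma4+d.
\]
Hence
\[
\delta\ge\min\psi-m_j\ge d-\frac1{2\lam}\|u_j-u_c\|^2\ge\frac d2-\frac\sigma8.
\]
In both cases $d\le3\delta/\beta=3B/4$, and \eqref{eq:maxp} gives $\max_iA_i\le B$.
\end{proof}

\subsection{Complexity analysis}

Let ${\cal F}_\nu$ be the class of instances $(f,x_0)$, in any dimension, such that $f$ is convex, a minimizer lies within distance $D$ of $x_0$, $f(x_0)-f_*\le D^2/\lam$, and
\begin{equation}\label{eq:holder}
\|f'(x)-f'(y)\|\le L_\nu\|x-y\|^\nu
\end{equation}
for all $x\ne y$ and all subgradients. The bound on the initial gap serves only to keep the centers bounded under the descent test.

The following upper bound uses the usual arguments of \cite{diaz,kiwiel,lm24} (see also \cite{liao}), so its proof is deferred to the Appendix. From here on, hidden constants depend only on $\beta$.

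\begin{proposition}\label{prop:upper}
Let $\lam\le D^2/\eps$, and let $\delta$ be as in \eqref{def:delta}. On ${\cal F}_\nu$, Algorithm~\ref{alg:pb} finds an $\eps$-solution within
\[
\cO\left(Q\log\left(2+\lam\cL(\delta)+\frac{\cL(\delta)D^2}{\delta}\right)\right)\ \text{iterations},\qquad\text{where }Q:=\frac{D^2}{\eps}\left(\frac1\lam+\cL(\delta)\right).
\]
\end{proposition}

Our second main result shows that $Q$ is the true complexity, up to this logarithm.

\begin{theorem}\label{thm:pb}
Let $\nu\in[0,1]$, $\eps\le L_\nu D^{1+\nu}/80$ and $\lam\le D^2/(80\eps)$. For each of the two tests, there is an instance in ${\cal F}_\nu$ on which Algorithm~\ref{alg:pb} needs $\Omega(Q)$ iterations to find an $\eps$-solution, for all choices of $s$ in step 2. In particular, this holds when no cut is ever discarded.
\end{theorem}

\begin{proof}
The definitions give $M^2/B\ge\beta^2\cL(\delta)/25600$. So it suffices to find an instance on which $r_j\ge D/4$ for all
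\[
j\le\frac\Lambda2\max\left\{\frac1\lam,\frac{M^2}{B}\right\}.
\]
The derivative $q'$ is $\nu$-H\"older with constant $4G/D^\nu\le L_\nu/2$, and $q(r_0)=15\eps/4\le D^2/\lam$. If $\lam M^2<B$, take $f=q$. Then $r_j\ge D/2-j\lam G\ge D/4$ for $j\le\Lambda/\lam$.

If $\lam M^2\ge B$, take the function $f=q+h$ of Lemma~\ref{lem:chain}. Since
\[
\|\nabla h(u)-\nabla h(v)\|\le\min\{2M,L\|u-v\|\}\le(2M)^{1-\nu}L^\nu\|u-v\|^\nu=\tfrac12L_\nu\|u-v\|^\nu,
\]
condition \eqref{eq:holder} holds. For either test, $\delta\le5\eps/4$. Hence
\[
\|u_0\|^2=\frac{\sigma^2}{M^2}\le\frac{\lam\sigma^2}{B}\le\lam\delta\le\frac{D^2}{64},\qquad f(x_0)\le\frac{15\eps}4+\theta\sigma\le\frac{D^2}{\lam}.
\]
The origin is a minimizer with value zero, so the instance belongs to ${\cal F}_\nu$.

Let $x_c$ be the center after $k$ serious steps, and suppose that Lemma~\ref{lem:chain} applies to $c$. By \eqref{eq:mass} and Lemma~\ref{lem:chain}(c),
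\begin{equation}\label{eq:count}
k\lam M^2=\sum_{i=0}^{c-1}A^c_i\le cB.
\end{equation}
If $r$ first drops below $D/4$ at an iteration $j\le m$ with this center, then $(k+1)\lam>\Lambda$, and so $k\lam>\Lambda/2$. By \eqref{eq:count}, $j>c>\Lambda M^2/(2B)$, as required.
\end{proof}

Substituting \eqref{def:delta} into $Q$ gives the table in Section~\ref{sec:intro}.

\section{Differences between restart ACG and MPB}

Let $f$ be $L$-smooth and $1/L\le\lam\le D^2/(80\eps)$. By \cite{liang25}, restart ACG takes $\cO(\sqrt{\lam L})$ iterations per cycle and $\cO(\sqrt\kappa)$ in total. By Theorem~\ref{thm:pb}, MPB needs $\Omega(\kappa)$ iterations although it has only $\cO(D^2/(\lam\eps))$ cycles, so its average cycle has length $\Omega(\lam L)$. At the top of the stepsize range there are $\cO(1)$ cycles. The gap between the two methods is then caused entirely by the inner loop, and not by the outer acceleration of restart ACG.

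Theorem~\ref{thm:opt} locates the difference in the choice of query points. Algorithm~\ref{alg:level} stores the same model for every $\tau$. With $\tau=1$ it queries the point that the model proposes, as a bundle method does. With $\tau=\kappa_s^{-1/2}$ it moves only a small fraction of the way toward that point, as an accelerated method does. For each $\delta$ between these extremes, its complexity is optimal among $\delta$-optimistic methods.

For $\nu<1$, Theorem~\ref{thm:pb} also separates MPB from the classical method. In effect, the descent test solves each proximal subproblem to accuracy $\lam\eps^2/D^2$, while accuracy $\eps$ is enough. The advantage of the gap test is therefore a property of the methods, and not only of their analyses.

\section{Concluding remarks}

This paper gives a tight trade-off between the optimism of a first-order method and its speed. It also shows that unlimited memory leaves the worst-case exponents of the two standard proximal bundle methods unchanged, including the exponent $3$ in Kiwiel's bound.

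Some questions remain open. Theorem~\ref{thm:opt} is proved for deterministic methods, and all our instances have dimension proportional to the lower bound or larger. For $\nu>0$, Theorem~\ref{thm:pb} assumes a constant stepsize and unaggregated cuts. We do not know whether a stepsize rule alone can accelerate Algorithm~\ref{alg:pb}; by Theorem~\ref{thm:opt}, such a rule would have to produce $\Omega(\sqrt\kappa)$ queries with predicted improvement $\cO(\eps/\sqrt\kappa)$. Finally, our hard functions are not quadratic, and we have not determined the complexity of full-memory bundle methods on quadratics.

\appendix
\section{Deferred proofs}

\noindent\textbf{Proof of Proposition~\ref{prop:upper}}: Consider the iterations before an $\eps$-solution is found. We first bound the number of cycles. Let $w$ and $w^+=x_j$ be consecutive centers. Strong convexity of the subproblem and $\Gamma_j\le f$ give
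\begin{equation}\label{eq:three}
\|w^+-x_*\|^2\le\|w-x_*\|^2+2\lam(f_*-m_j).
\end{equation}

Under the gap test, $m_j\ge f(\tilde x_j)-\eps/2>f_*+\eps/2$. So there are at most $D^2/(\lam\eps)$ serious steps, and all centers lie within $R:=D$ of $x_*$. Every null step has $t_j>\delta':=\delta$.

Under the descent test, $f_*-m_j\le f(w)-\Gamma_j(x_j)\le[f(w)-f(w^+)]/\beta$. Summing \eqref{eq:three} shows that all centers lie within $R:=D\sqrt{1+2/\beta}$ of $x_*$. Let $\Delta=f(w)-f_*$, so that $\lam\Delta\le R^2$. Evaluating $\psi$ at $w+\lam\Delta(x_*-w)/R^2$ shows that, at every iteration,
\[
f(w)-\Gamma_j(x_j)\ge f(w)-\min\psi\ge\frac{\lam\Delta^2}{2R^2}.
\]
So each serious step increases $1/\Delta$ by at least $\beta\lam/(2R^2)$, and there are at most $2R^2/(\beta\lam\eps)$ of them. Every null step has $t_j>\delta':=(1-\beta)\lam\eps^2/(2R^2)$, which is a constant multiple of $\delta$.

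It remains to bound the length of a cycle. Let $\bar L=\cL(\delta')$. As in \cite{nesterov15}, integrating \eqref{eq:holder} and using the weighted arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:inexact}
f(y)\le\ell_f(y;x)+\frac{\bar L}{2}\|y-x\|^2+\frac{\delta'}2.
\end{equation}
Let $a\le f$ be affine. Taking $y=x-(f'(x)-\nabla a)/\bar L$ in \eqref{eq:inexact} yields
\begin{equation}\label{eq:coco}
\|f'(x)-\nabla a\|^2\le2\bar L\,[f(x)-a(x)+\delta'/2].
\end{equation}
At a null step, let $a$ be the convex combination of the cuts active at $x_j$ that has gradient $(w-x_j)/\lam$. Then $\|f'(x_j)-\nabla a\|^2\le3\bar Lt_j$ by \eqref{eq:coco}. With $\vartheta=1/(1+3\lam\bar L)$, we have $\Gamma_{j+1}\ge(1-\vartheta)a+\vartheta\ell_f(\cdot;x_j)$. Hence
\[
m_{j+1}-m_j\ge\vartheta t_j-\frac{\lam\vartheta^2}{2}\|f'(x_j)-\nabla a\|^2\ge\frac{\vartheta t_j}{2}\ge\frac\vartheta2\max\{\delta',\min\psi-m_j\}.
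\]
The first model of a cycle contains the cut at $w$. By \eqref{eq:coco} with $a\equiv f_*$, and \eqref{eq:inexact} at $x_*$ with the zero subgradient, the gap $\min\psi-m_j$ is initially at most
\[
\frac\lam2\|f'(w)\|^2\le\lam\bar L\left(\frac{\bar LR^2}{2}+\delta'\right).
\]
This gap is nonnegative. It decreases geometrically until it is below $\delta'$, after which at most $2/\vartheta$ null steps remain. So a cycle has
\[
\cO\left((1+\lam\bar L)\log\left(2+\lam\bar L+\bar LR^2/\delta'\right)\right)
\]
iterations. Multiplying by the $\cO(D^2/(\lam\eps))$ cycles completes the proof. \qed

\end{document}
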